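# A Short Proof of the Gradient Recursion for Threshold Levels in Stochastic Fluid Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Gürkan, Karaesmen and Özdemir (2007) gave a recursion for the sample-path derivatives of the cost of a fluid production system with any number of hedging points. We prove it by writing down the perturbed inventory path as a polygon and checking that this polygon obeys the control policy. The check replaces their induction over event orders and their calculus of event clocks. We keep their model and their assumption that no two events are simultaneous. Their theorem is stated for all hedging points, but it fails at certain ties, for example when the inventory rests on a hedging point equal to zero. We prove it on every path without a tie and show that this condition is necessary. At ties, the recursion holds for right-hand derivatives once intervals of length zero between events are allowed.

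**Keywords** Hedging points · Threshold levels · Infinitesimal perturbation analysis · Similarity of sample paths · Stochastic fluid models

## 1 Introduction

Gürkan, Karaesmen and Özdemir (2007), referred to below as GKÖ, showed how to optimize many hedging points at once by simulation. In their model a machine with randomly varying capacity serves a randomly varying demand. Whenever capacity suffices, the inventory is steered toward a target, the hedging point, that depends on the current machine and demand states. Their main theorem (Theorem 1 of GKÖ) says that the cost accumulated up to each event has partial derivatives with respect to the hedging points, and gives a recursion for them.

The difficult part is *similarity*: a small change of a hedging point must leave the list of events unchanged. GKÖ establish this by comparing, case by case, the events that could occur next on the two paths (their Lemmas 9 and 10 and Theorem 3). Seven more lemmas differentiate the clocks, speeds and states of a generalized semi-Markov process, and a separate remark controls the sign of the inventory.

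Our proof has two steps. First, we move each vertex of the inventory path by an explicit multiple of the perturbation. The new polygon has the same slopes as the old one and lies on the same side of each current hedging point, so it is the perturbed path. This gives similarity and all derivatives of event times and inventory levels together. Second, we write the cost of a sloping segment as an integral over the inventory level. All four cases of the recursion then follow from the fundamental theorem of calculus.

We assume, as GKÖ do, that no two events are simultaneous. Their phrase "for all $z$" needs a correction, because the conclusion fails when the path has a *tie* in the sense of Definition 1 below. Under their assumption, we prove the theorem for exactly those hedging vectors and sample paths for which it is true. For independent machine and demand processes with continuous holding times, ties have probability zero unless the perturbed hedging point equals zero, the initial inventory, or another hedging point.

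Section 2 discusses earlier work and Section 3 describes the model. Section 4 states and proves the main theorem, and then treats ties and unbiasedness. Section 5 gives examples and Section 6 concludes. Appendix 1 proves the single lemma that the main theorem uses. Appendix 2 proves the supplementary results, on which the main theorem does not depend.

## 2 Literature

Recovering a perturbed path from a nominal one is the basic idea of infinitesimal perturbation analysis (IPA); see Ho and Cao (1991) and Glasserman (1991). It was applied to hedging points by Caramanis and Liberopoulos (1992), Haurie et al. (1994) and Brémaud et al. (1997). According to GKÖ, the last of these papers treats one and two hedging points separately and is the source of the term "hit and stick".

That the derivative of a fluid level with respect to a threshold is 0 or 1 is also known. It underlies the estimators for single-threshold models in Cassandras et al. (2002) and Zhao and Melamed (2004), and it appears for the present model in Lemma 10 of GKÖ. One-sided derivatives in make-to-stock systems are studied by Zhao and Melamed (2006).

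The shortest earlier route we know to the derivatives of event times and states is the IPA calculus for hybrid systems of Cassandras et al. (2010); see also Kebarighotbi and Cassandras (2012). It differentiates the equation defining each event along a given sequence of events. Specialized to this model, it produces our recursion (4.1), for which we claim no novelty. To obtain the theorem of GKÖ that way, one must still show that the sequence of events persists, and deal with the kink of the cost at zero. Persistence is not automatic: in Example 3 the events occur at distinct times and the hedging point is reached at nonzero speed, yet the sequence changes.

What we add is a direct verification that the polygon built from (4.1) is the exact perturbed path, which makes a separate proof of similarity unnecessary. The other ingredients are standard. They are uniqueness for a differential equation with a nonincreasing right-hand side (Filippov 1988) and, for unbiasedness, a Lipschitz bound with dominated convergence (Glasserman 1991). We include both arguments.

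## 3 Problem description

In state $(k,l)$, where $1\le k\le K$ and $1\le l\le M$, the machine has capacity $r_k\ge0$ and the demand rate is $d_l\ge0$. The machine and demand states evolve independently of the control, with finitely many transitions in bounded time intervals. Transitions from a state to itself are allowed. Except in statements about probabilities or expectations, we fix one realization of these processes on $[0,T]$.

Call $(k,l)$ *controlled* if $r_k\ge d_l$ and $r_k>0$. Such a state has a hedging point $z_{kl}$, and we write $z=(z_{kl})$. The inventory $X(t)$ is continuous and piecewise linear, and starts at a given level $x_0$. In a controlled state we call $X(t)-z_{kl}$ the *gap*, and the right derivative of $X$ is

$$
u(t)=\begin{cases} r_k-d_l & \text{if the gap is negative},\\ 0 & \text{if the gap is zero},\\ -d_l & \text{if the gap is positive}.\end{cases}\tag{3.1}
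$$

In every other state $u(t)=r_k-d_l$. This is the policy of GKÖ. (They also assign a hedging point when $r_k=d_l=0$, but it has no effect.)

In each state the rate is a nonincreasing function of the inventory. Hence the squared difference of two paths obeying the policy cannot increase, and **only one path starting at $x_0$ obeys the policy**.

Let $c^+,c^-\ge0$, not both zero, be the holding and backorder cost rates. Put $\gamma(x)=c^+$ for $x\ge0$ and $\gamma(x)=-c^-$ for $x<0$. The function $c(x)=\gamma(x)x$ is continuous, and the cumulative and average costs are

$$
C(t)=\int_0^t c(X(s))\,ds,\qquad J_T(z)=C(T)/T .
$$

There are two kinds of events. The *exogenous* events are the ends of machine or demand holding times and the end of the run at $T$. Their times do not depend on $z$. A *hit* occurs when a nonzero gap reaches zero. After a hit the inventory stays constant until the next exogenous event, so the number of events is finite.

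Following GKÖ, we assume that **no two events are simultaneous**. In particular, the gap does not reach zero just as a holding time or the run ends. This is their "hit and stick" assumption, together with their conventions on $T$ and on positive times between events. Thus the events occur at times $t_1,\dots,t_N$ with

$$0=t_0<t_1<\dots<t_N=T.$$

Write $X_n=X(t_n)$, $u_n=u(t_n)$ and $\tau_{n+1}=t_{n+1}-t_n$. The graph of $X$ is the polygon with vertices $(t_n,X_n)$. Its part over $[t_n,t_{n+1}]$ is called *segment $n$*. If the state during this segment is controlled, $y_n$ denotes its hedging point.

## 4 The perturbed path and gradient estimation

Fix a controlled state $(i,j)$. A prime denotes the partial derivative with respect to $z_{ij}$. A superscript $h$ refers to the *perturbed path*, on which $z_{ij}$ is replaced by $z_{ij}+h$. The path with $h=0$ is the *nominal path*.

Let $I_n=1$ if the state during segment $n$ is $(i,j)$, and $I_n=0$ otherwise. Starting from $\delta_0=\theta_0=0$, define

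$$
(\delta_{n+1},\theta_{n+1})=\begin{cases}\bigl(I_n,\ (I_n-\delta_n)/u_n\bigr) & \text{if event } n+1 \text{ is a hit},\\ (\delta_n,\ 0) & \text{otherwise}.\end{cases}\tag{4.1}
$$

A segment ending in a hit has $u_n\neq0$, so this is well defined. In words, $\delta_n=1$ if the latest hit up to $t_n$ occurred in state $(i,j)$, and $\delta_n=0$ otherwise.

**Definition 1** Segment $n$ has a *threshold tie* if its state is controlled, $X_n=y_n$ and $\delta_n\ne I_n$. It has a *zero tie* if $u_n=0$, $X_n=0$ and $\delta_n=1$.

In either kind of tie, the inventory rests on a level from which the perturbation separates it. The main theorem follows; formula (4.2) is formula (4.7) of GKÖ.

**Theorem 1** *Let $z$ be any hedging vector, and take any sample path without simultaneous events. Let $0\le n<N$, and suppose that segments $0,\dots,n$ have no tie. Then $X_{n+1}$, $\tau_{n+1}$ and $C(t_{n+1})$ have partial derivatives with respect to $z_{ij}$ at $z$. They are $X_{n+1}'=\delta_{n+1}$, $\tau_{n+1}'=\theta_{n+1}-\theta_n$ and*

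$$
C(t_{n+1})'=C(t_n)'+\begin{cases}
c^+\bigl[X_{n+1}'\tau_{n+1}+\tau_{n+1}'X_{n+1}-u_n\tau_{n+1}\tau_{n+1}'\bigr] & \text{if } X_n\ge0,\ X_{n+1}\ge0,\\[3pt]
-c^-\bigl[X_{n+1}'\tau_{n+1}+\tau_{n+1}'X_{n+1}-u_n\tau_{n+1}\tau_{n+1}'\bigr] & \text{if } X_n<0,\ X_{n+1}<0,\\[3pt]
-\bigl[c^+X_nX_n'+c^-X_{n+1}X_{n+1}'\bigr]/u_n & \text{if } X_n\ge0,\ X_{n+1}<0,\\[3pt]
\bigl[c^+X_{n+1}X_{n+1}'+c^-X_nX_n'\bigr]/u_n & \text{if } X_n<0,\ X_{n+1}\ge0,
\end{cases}\tag{4.2}
$$

*where $X_0'=C(t_0)'=0$.*

The proof uses one lemma, which is proved in Appendix 1.

**Lemma 1** *Suppose that segments $0,\dots,m-1$ have no threshold tie. For all sufficiently small $|h|$, the perturbed path has the same first $m$ events and the same slopes $u_0,\dots,u_{m-1}$ as the nominal path, and*

$$
t_n^h=t_n+h\theta_n,\qquad X_n^h=X_n+h\delta_n\qquad(0\le n\le m).\tag{4.3}
$$

*Proof of Theorem 1* Lemma 1 with $m=n+1$ gives the derivatives of the inventory levels and durations. Since $C(t_{n+1})$ is the sum of the costs of segments $0,\dots,n$, it suffices to differentiate the cost $D(h)$ of one of them, say segment $n$. Write $u=u_n$ and $\tau=\tau_{n+1}$.

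Suppose that $u\ne0$. Substituting $x=X^h(t)$ and using the continuity of $c$, we get

$$
D(h)=\frac1u\int_{X_n^h}^{X_{n+1}^h}c(x)\,dx,\qquad D'(0)=\frac{c(X_{n+1})X_{n+1}'-c(X_n)X_n'}{u}.
$$

This gives the last two cases of (4.2). In the first two cases $\gamma(X_n)$ and $\gamma(X_{n+1})$ have a common value $\gamma$. Inserting $X_n=X_{n+1}-u\tau$ and $X_n'=X_{n+1}'-u\tau'$ gives

$$
D'(0)=\gamma\,\bigl[X_{n+1}'\tau+\tau'X_{n+1}-u\tau\tau'\bigr],\tag{4.4}
$$

as required.

Suppose that $u=0$. As there is no zero tie, either $X_{n+1}\neq0$ or $X_{n+1}^h$ does not depend on $h$. Hence $D(h)=\gamma(X_{n+1})\,X_{n+1}^h\tau^h$ for small $|h|$, and the product rule gives (4.4) again. □

The remaining results are proved in Appendix 2 unless a proof follows here. The first shows that the hypothesis on ties cannot be weakened, and what remains true without it.

**Proposition 1** *Let $z$ be any hedging vector, and take any sample path without simultaneous events.*

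*(a) If segment $n$ is the first with a tie, then $\tau_{n+1}$ or $C(t_{n+1})$ has no partial derivative with respect to $z_{ij}$. Thus the derivatives in (4.2) exist and satisfy (4.2) for all $n$ if and only if there is no tie.*

*(b) Whether or not there are ties, the formulas of Theorem 1 hold for right-hand derivatives, once the hits that an increase of $z_{ij}$ creates at threshold ties are entered in the nominal event list, each at the end of a segment of length zero.*

The second shows that the hypotheses of Theorem 1 normally hold with probability one.

**Proposition 2** *Suppose that the machine and demand processes are independent, and that each holding time has a continuous distribution given the past of its process. Fix $z$ such that $z_{ij}$ differs from $0$, from $x_0$ and from the other hedging points. Suppose that a hit exactly at $T$ has probability zero, which is true for all but countably many $T$. Then almost surely there are no simultaneous events and no ties.*

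The monotonicity of the policy also gives unbiasedness, which is Theorem 2 of GKÖ. No assumption on simultaneous events or ties is needed for the following bound.

**Lemma 2** *On every sample path, $|X^h(t)-X(t)|\le|h|$ for all real $h$ and all $t\in[0,T]$.*

**Theorem 2** *If $J_T'$ exists almost surely at $z$, as it does under the hypotheses of Proposition 2, then $E[J_T]$ has a partial derivative with respect to $z_{ij}$ at $z$, equal to $E[J_T']$.*

*Proof* The rates are bounded, so $J_T$ is a bounded random variable. By Lemma 2, all its difference quotients in $z_{ij}$ are at most $\max(c^+,c^-)$ in absolute value. The result follows by dominated convergence. □

## 5 Numerical examples

The following examples can be checked by hand. There is one demand state, with $d_1=1$, and there are three machine states, with $(r_1,r_2,r_3)=(3,0,2)$. We take $x_0=0$, $T=8$, $c^+=1$ and $c^-=10$.

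*Example 1* The machine is in state 1 on $[0,2)$, in state 2 on $[2,5)$, and in state 3 afterwards. Let $z_{11}=2$ and $z_{31}=1$, and perturb $z_{11}$. The vertices (4.3) are

$$
(0,0),\quad(1+\tfrac h2,\,2+h),\quad(2,\,2+h),\quad(5,\,-1+h),\quad(7-h,\,1),\quad(8,1).
$$

The five increments in (4.2) are $1,\ 0,\ -8,\ -10,\ 1$, with sum $-16$. Direct integration gives $C^h(8)=16.5-16h+10.25h^2$ for small $|h|$, in agreement.

*Example 2* In Example 1, set $z_{31}=0$ and perturb $z_{31}$ instead. The inventory rests at zero on $[6,8]$, which is a zero tie. The right-hand derivative of $C(8)$ is $2$ and the left-hand derivative is $-20$.

*Example 3* Let the machine pass from state 1 to state 3 at time 2 and remain there. Set $z_{11}=z_{31}=2$ and perturb $z_{11}$. The events occur at times $1$, $2$ and $8$, and the last segment has a threshold tie. For small $h\ne0$ there is an additional hit, so that $t_3^h=2+|h|$. The cost up to the third event equals $15$ at $h=0$ but tends to $3$ as $h\to0$.

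The failures in Examples 2 and 3 persist under small changes of the holding times. They therefore cannot, in general, be removed by discarding a set of probability zero.

## 6 Conclusions

In the absence of simultaneous events and ties, a small change of one hedging point moves each vertex of the inventory path along a straight line. The lines can be read off the nominal path, and checking the resulting polygon against the policy proves similarity. The recursion of GKÖ then follows by differentiating the cost of one segment. Among paths without simultaneous events, those with ties are the only ones on which their theorem fails.

## Appendix 1: Similarity of the nominal and perturbed paths

*Proof of Lemma 1* Take (4.3) as the *definition* of points $(t_n^h,X_n^h)$, and let $Y$ be the polygon through them. It starts at $(0,x_0)$. For small $|h|$ the times $t_n^h$ are strictly increasing, and the exogenous ones have not moved. So segment $n$ of $Y$ is spent in the same state as segment $n$ of $X$. We check two facts for each $n<m$.

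*The slope is unchanged.* By (4.1), $u_n\theta_{n+1}=\delta_{n+1}-\delta_n$. Also $u_n\theta_n=0$, since $\theta_n\neq0$ only at a hit, and a hit is followed by a flat segment. Therefore

$$
X_{n+1}^h-X_n^h=u_n\tau_{n+1}+h\,u_n(\theta_{n+1}-\theta_n)=u_n\,(t_{n+1}^h-t_n^h).
$$

*In a controlled state, the sign of the gap (negative, zero or positive) is unchanged.* The perturbed hedging point is $y_n+hI_n$. So at either end $p\in\{n,n+1\}$ of the segment, the gap of $Y$ is

$$
(X_p-y_n)+h\,(\delta_p-I_n).
$$

If $X_p\ne y_n$, this keeps its sign for small $|h|$. If $X_p=y_n$, it stays zero, because $\delta_p=I_n$. Indeed, either $p=n+1$ and the segment ends in a hit, so that (4.1) gives $\delta_{n+1}=I_n$; or the whole segment lies on $y_n$, and $\delta_{n+1}=\delta_n=I_n$ because there is no threshold tie. The gap is affine along a segment, and the nominal gap never crosses zero there. Hence the signs at the two ends determine the sign in between.

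The rate prescribed by the policy depends only on the state and the sign of the gap. Thus $Y$ obeys the perturbed policy, and by uniqueness it is the perturbed path on $[0,t_m^h]$. Hits are determined by the same signs, so the events agree as well. □

## Appendix 2: Proofs of the supplementary results in Section 4

*Proof of Proposition 1* A segment $n$ with a threshold tie does not begin with a hit, since after a hit $\delta_n=I_{n-1}=I_n$. Hence $\theta_n=0$ for such a segment.

(a) Suppose that segment $n$ has a threshold tie, in state $(k,l)$. By Lemma 1 with $m=n$, the perturbed path has gap $h(\delta_n-I_n)=\pm h$ at time $t_n^h=t_n$. Since $r_k>0$, at least one of the speeds $r_k-d_l$ and $d_l$ is positive. So for one sign of $h$, a hit follows within time $O(|h|)$. From that side $\tau_{n+1}^h\to0$, whereas $\tau_{n+1}>0$. Thus $\tau_{n+1}$ is discontinuous.

Otherwise segment $n$ has only a zero tie, and Lemma 1 applies with $m=n+1$. The cost of the segment is $\tau_{n+1}^h\,c(h)$, whose one-sided derivatives $c^+\tau_{n+1}$ and $-c^-\tau_{n+1}$ differ. Since $C(t_n)$ is differentiable by Theorem 1, $C(t_{n+1})$ is not.

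(b) Let $h>0$, and build the polygon $Y$ of Appendix 1 from left to right. On meeting a threshold tie at segment $n$, let $u$ be the rate that (3.1) assigns to a gap with the sign of $\delta_n-I_n$.

If $u=0$, make no change. The segment of $Y$ is flat with constant gap $h(\delta_n-I_n)$, so it obeys the policy.

If $u\ne0$, insert at $t_n$ a nominal segment of length zero and slope $u$ that ends in a hit. Renumber the later segments and continue with (4.1). In $Y$, the inserted segment has length $h(I_n-\delta_n)/u$, which is positive because $u$ and the gap have opposite signs. Its gap runs from $h(\delta_n-I_n)$ to $0$, so it obeys the policy. The flat segment after it no longer has a threshold tie.

All other segments are checked as in Appendix 1. So (4.3) holds for the enlarged list and small $h>0$. The proof of Theorem 1 now applies to right-hand derivatives. Zero ties do not affect it, because $h\delta_n\ge0$ and $\gamma$ is constant on $[0,\infty)$. □

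*Proof of Proposition 2* Let $\Lambda$ consist of $0$ and the hedging points. Call $t$ an *arrival* if $X(t)\in\Lambda$ and $X$ has nonzero slope just before $t$. Every hit is an arrival.

Let $S$ be the end of the $m$th machine holding time. Condition on the demand process, and on the machine process up to the start of this holding time. These data determine the path that would result if the holding time never ended. That path agrees with $X$ up to $S$ and has finitely many arrivals in $[0,T]$. The conditional law of $S$ has no atoms. So almost surely $S$ is neither an arrival in $[0,T]$, nor the end of a demand holding time, nor $T$. This holds for every $m$, and also with machine and demand interchanged.

The only other way for two events to coincide is a hit at $T$. On an unbounded horizon there are countably many hit times, and the law of each has at most countably many atoms. So this too has probability zero for all but countably many $T$.

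Now take a path outside these null sets. A tie at segment $n$ requires $u_n=0$ and $X_n\in\Lambda$. For such a segment, let $p$ be the least index with $u_p=\dots=u_n=0$. Then $X_n=X_p$ and $\delta_n=\delta_p$. Either $p=0$, or $t_p<T$ is an arrival and event $p$ is therefore a hit. In both cases the hypothesis on $z_{ij}$ shows that $\delta_p=1$ if and only if $X_p=z_{ij}$. Hence $X_n=y_n$ implies $\delta_n=I_n$, and $X_n=0$ implies $\delta_n=0$. So there is no tie. □

*Proof of Lemma 2* Suppose that $X^h(t)-X(t)>|h|$. In a controlled state the perturbed gap then exceeds the nominal gap, so $u^h(t)\le u(t)$ by (3.1). In any other state the two rates are equal. Thus the continuous, piecewise linear function $X^h-X$ starts at zero and cannot increase while it exceeds $|h|$, so it never exceeds $|h|$. Interchanging the two paths gives the lower bound. □
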